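# When a Perfect Teacher Is Worse Than No Teacher: An Exact Solution of Adversarial Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Distilling from a highly robust teacher can make robust overfitting worse. The existing theory cannot produce this effect, because its harmful teacher is equivalent to hard labels. We solve adversarial distillation for ReLU networks with two hidden layers, at the equilibrium of noisy gradient descent. The data are Gaussian clusters with a constant fraction of unlearnable samples, and the adversary controls a full $\ell_2$ ball in both training and testing. When samples are plentiful, we compute the limiting free energy for every distribution of teacher outputs. It is the minimum of an explicit function of one interval in $[0,1]$, and the position of that interval decides whether robust test error tends to zero or to one. Hard labels always succeed. A teacher with perfect robust accuracy can fail completely, through variation in its confidence on the *learnable* samples. No architecture or algorithm achieves a lower free energy, and any that matches it obeys the same zero–one law. When samples are scarce the law changes: for two-valued teachers, entropy on the unlearnable samples gives a sharp threshold. The main proof combines the functional Santaló inequality with half-integral rounding.

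## 1. Introduction

Adversarial training (AT) minimizes the worst-case loss near each training point (Madry et al., 2018). It often fits the training set robustly while losing robustness on fresh data (Rice et al., 2020). Adversarial distillation (AD) replaces the labels by the outputs of a robust teacher (Goldblum et al., 2020). The outcome depends strongly on the teacher, and stronger teachers can give weaker students (Zi et al., 2021).

Lee and Chung (2026) attribute this to *unlearnable* samples, whose labels depend on a feature that the student cannot represent. They prove that a teacher which is confident on these samples causes noise memorization, whereas a completely uncertain teacher does not. They propose ranking teachers by their entropy on this set.

Three questions remain.

- **Can a teacher be worse than hard labels?** Their Bad Teacher has the same gradients as AT, up to exponentially small terms.
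- **Does failure occur under the true min–max objective?** Their training adversary cannot perturb the noise coordinates that their test adversary attacks.
- **Which property of a general teacher decides the outcome?** Their theorems cover two extreme teachers and $O(\log d)$ unlearnable samples.

We answer these questions for the equilibrium student in a Gaussian model. Let $n$ be the sample size, $d$ the dimension and $\epsilon$ the attack radius.

- First, when $n\epsilon^2\gg d$, we prove an exact formula and a zero–one law for arbitrary teachers. We also show that the formula is optimal over all architectures and algorithms (Theorems 4.5 and 4.6).
- Second, when $n\epsilon^2\ll d$, we derive a sharp entropy threshold for two-valued teachers, together with the exact robust radius of the overfitted student (Theorem 4.7).
- Finally, we give simple tests for teachers. They yield a perfectly robust teacher whose student has robust test error tending to one, where hard labels give error tending to zero (Section 5).

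## 2. Related Work

**Theory of Robust Overfitting.** The closest work is Lee and Chung (2026), which builds on the patch model of Li and Li (2025). We take from it the unlearnable set, the teacher's private feature, and evaluation on learnable test points. Tanner et al. (2024) obtain exact asymptotics for adversarially trained linear classifiers. Xu and Zhang (2026) give PAC-Bayesian upper bounds along the training trajectory. Paleka and Sanyal (2023) bound the adversarial risk of interpolating label noise from below.

**Laws of Robustness.** Bubeck and Sellke (2021) use isoperimetry and a union bound to show that smooth interpolation needs a large model. Von Berg et al. (2026) extend this to classifiers, and More et al. (2026) relate it to robust generalization gaps. These results are order-of-magnitude bounds. Our student chooses between strategies whose costs differ by constant factors, so we need exact constants, and isoperimetry alone does not give them when $n\epsilon^2\gg d$.

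**Tools.** Our key geometric estimate is a tilted version of the concentration bound for centered sets in Fathi (2018, Theorem 4.1). We derive it from Lehec's (2009) functional Santaló inequality. Conflict graphs appear in adversarial lower bounds in Bhagoji et al. (2019), and our rounding reflects the half-integrality of fractional vertex covers (Nemhauser and Trotter, 1975). Harel et al. (2024) study typical networks by bounding the prior mass of an explicit memorizer, as we do in Appendix B.

## 3. Geometric Motivation

This section is informal. A neuron with weights $\mathcal N(0,I_d/d)$ responds to a given standard Gaussian input at level $s\epsilon$ with prior probability about $e^{-s^2\epsilon^2/2}$. An adversary can shift the response by $\epsilon$. This suggests three ways to treat a training sample.

1. **No memorization** is free. The sample is treated like a fresh point.
2. **Half memorization** uses $s=\sqrt2$ and costs $\epsilon^2$ nats. The sample's neuron robustly beats the neurons of other samples, since orthogonal unit vectors are $\sqrt2$ apart. It does not robustly separate the sample from fresh points.
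3. **Full memorization** uses $s=2$ and costs $2\epsilon^2$ nats. It robustly separates the sample from everything else.

With hard labels, the cheapest fit fully memorizes the minority of unlearnable samples. This leaves fresh points unharmed. If no teacher output is shared by half of the samples, it is cheaper to half-memorize all of them. An adversary can then make a fresh point imitate an unlearnable sample.

## 4. Theoretical Analysis

### 4.1 Problem Setup

Logarithms are natural, $\sigma$ is the logistic function, $H$ is binary entropy, and
$$\ell(t,q)=t\log\frac tq+(1-t)\log\frac{1-t}{1-q}.$$

**Definition 4.1 (Data and Teacher).** An input is $x=(\alpha c,\xi)\in\mathbb R^{1+d}$, with $c$ uniform on $\{\pm1\}$ and $\xi\sim\gamma=\mathcal N(0,I_d)$ independent of $c$. Fix $p\in(0,1/2)$. With probability $1-p$ the sample is *learnable*, with label $y=c$. Otherwise it is *unlearnable*, with $y=-c$.

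The teacher assigns probability $t$ to the class $c$. The pair (learnability, $t$) has a fixed law and is independent of $(c,\xi)$. We write $\nu$ for the law of $t$. The teacher is *perfect* if $t>1/2$ on learnable samples and $t<1/2$ on unlearnable ones. Hard labels correspond to $\nu=(1-p)\delta_1+p\delta_0$.

Every perfect teacher is realized by a classifier with robust accuracy one. Give it two coordinates hidden from the student: $\alpha y$, which sets its class, and another that sets its confidence. Here the visible feature of an unlearnable sample points to the wrong class. This follows Lee and Chung's empirical definition, consistent misclassification, rather than their patch model.

**Definition 4.2 (Student Model).** The student's logit $F_\theta$ is a fully connected ReLU network with hidden widths $m_1,m_2$. Under the prior $\pi$, the parameters are independent centered Gaussians. First-layer weights have variance $1/d$, first-layer biases have variance $d$, and all other parameters have variance $1$.

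**Definition 4.3 (Objectives and Optimization).** For $n$ independent samples, the AD loss is
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\max_{\|\delta\|_2\le\epsilon}\ell\big(t_i,\sigma(c_iF_\theta(x_i+\delta))\big).$$
Put $N=n\epsilon^2$ and fix a temperature $\lambda>0$. A training algorithm returns a data-dependent law $Q$ of parameters. Its *free energy* is
$$\mathcal F(Q)=\mathbb E_Q\mathcal L+\frac\lambda N\,\mathrm{KL}(Q\|\pi).$$
The *equilibrium student* is drawn from the minimizer $Q^*\propto e^{-N\mathcal L/\lambda}\pi$, for which
$$\mathcal F(Q^*)=-\frac\lambda N\log\int e^{-N\mathcal L/\lambda}\,d\pi.\tag{1}$$

This is the Gibbs law of Langevin dynamics, that is, gradient flow on all layers with weight decay and Gaussian noise.

**Condition 4.4.** As $n\to\infty$:

- **(C1)** $\log(nd)=o(\epsilon^2)$ and $\epsilon^2=o(d)$.
- **(C2)** $2\epsilon\le\alpha\le d$ and $d=o(n\alpha^2)$.
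- **(C3)** $m_1\ge n+2$, $m_2\to\infty$ and $m_1m_2\log(nd)=o(N)$.

The regime is *data-rich* if $d=o(N)$ and *data-poor* if $N=o(d)$. A data-rich example is $n=d$, $\epsilon=d^{1/4}$, $\alpha=2\epsilon$, $m_1=2n$, $m_2=\lceil\log n\rceil$.

### 4.2 Main Theoretical Results

The robust error on learnable test points at radius $\rho\epsilon$ is
$$\mathrm{Err}_\rho(\theta)=\Pr_{c,\xi}\Big[\min_{\|\delta\|_2\le\rho\epsilon}cF_\theta(x+\delta)\le0\Big].$$
Condition 4.4 holds throughout. Limits are in probability over the training set and the draw of $\theta$.

**Dichotomy with Plentiful Data.** For a nonempty closed interval $I\subseteq[0,1]$, define
$$\varphi(t,I)=\min\Big\{\max_{q\in I}\ell(t,q),\ \ \lambda+\min_{q\in I}\ell(t,q),\ \ 2\lambda\Big\},\qquad V(I)=\mathbb E_{t\sim\nu}\,\varphi(t,I).$$
We call the three terms *options* $0$, $1$ and $2$. They correspond to the three strategies of Section 3. By dominated convergence, $V$ is continuous in the endpoints of $I$. Set
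$$V_{\rm safe}=\min_{\min I\ge1/2}V(I),\qquad V_{\rm unsafe}=\min_{\min I\le1/2}V(I),\qquad V^*=\min\{V_{\rm safe},V_{\rm unsafe}\}.$$

**Theorem 4.5 (Dichotomy for Arbitrary Teachers).** *In the data-rich regime, for every teacher and every $\lambda>0$, we have $\mathcal F(Q^*)\to V^*$. The equilibrium student satisfies the following.*

1. ***Safe teacher.** If $V_{\rm safe}<V_{\rm unsafe}$, then $\mathrm{Err}_\rho\to0$ for every $\rho<1$.*
2. ***Harmful teacher.** If $V_{\rm unsafe}<V_{\rm safe}$, then $\mathrm{Err}_\rho\to1$ for every $\rho>\sqrt2-1$.*

**Theorem 4.6 (Universality).** *Replace the student by any jointly measurable family of continuous functions $F_\theta$, with any prior independent of the training set. In the data-rich regime, every algorithm has $\mathcal F(Q)\ge V^*-o(1)$. If $\mathcal F(Q)\to V^*$, then both conclusions of Theorem 4.5 hold for $\theta\sim Q$.*

**Dichotomy with Scarce Data.** A *two-valued* teacher outputs $t_L$ on learnable samples and $t_U$ on unlearnable ones. Put
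$$\bar t=(1-p)t_L+pt_U,\qquad \Delta=H(\bar t)-(1-p)H(t_L)-pH(t_U).$$

**Theorem 4.7 (Sharp Entropy Threshold).** *In the data-poor regime, suppose $t_U<1/2<\bar t$. Then $\mathcal F(Q^*)\to\min\{\Delta,\,2\lambda p(1-p)\}$.*

1. *If $\Delta<2\lambda p(1-p)$, then $\mathrm{Err}_\rho\to0$ for every $\rho<1$.*
2. *If $\Delta>2\lambda p(1-p)$, then $\mathbb E_{Q^*}\mathcal L\to0$. Moreover, $\mathrm{Err}_\rho\to0$ for $\rho<1-2p$, and $\mathrm{Err}_\rho\to1$ for $\rho>1-2p$.*

We have $\partial\Delta/\partial t_U=p(H'(\bar t)-H'(t_U))<0$. For fixed $t_L$, the dichotomy is therefore a threshold in the teacher's entropy on unlearnable samples, the statistic that Lee and Chung proposed. In the second case the student generalizes on clean data and fails at the radius on which it was trained.

### 4.3 Proof Sketch

**The cost of a cell.** We partition inputs into cells according to the range of the student's output on the surrounding ball. Cells with disjoint ranges are $2\epsilon$ apart. When data are plentiful, the training points in a well-populated cell have mean of norm $o(\epsilon)$. The Santaló inequality then forces the per-sample information costs of two conflicting cells to sum to at least $2\epsilon^2$ (Appendix A).

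**Attaining the formula.** For each interval $I$, we find ReLU networks that implement the three options with the optimal prior exponent (Appendix B).

**Rounding to one interval.** The cell costs form a fractional vertex cover. We round them to $\{0,\epsilon^2,2\epsilon^2\}$ and apply Helly's theorem to extract $I$. The student's test error constrains this interval for a positive fraction of the rounding thresholds, which yields the zero–one law (Appendix C).

## 5. Selecting Robust Teachers

The following results concern the data-rich regime and are proved in Appendix E.

**Corollary 5.1 (Teacher Selection).**

1. *If $\nu(\{1\})>1/2$, the teacher is safe for every $\lambda$, whatever its other outputs.*
2. *Suppose $\mathbb Et>1/2$ and $\nu$ is supported on a closed interval $U\ni1/2$ with $\ell\le\lambda$ on $U\times U$. Then the teacher is safe.*
3. *Every perfect teacher for which $\nu$ has no atom of mass at least $1/2$ is harmful for all sufficiently small $\lambda$.*

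Thus hardening the outputs and flattening them can both protect the student. Every perfect teacher with continuously distributed confidence fails at low temperature.

**Corollary 5.2 (Worse Than Hard Labels).** *Let $p\in(0,1/2)$, $0<\lambda\le0.06$ and $\sqrt2-1<\rho<1$.*

1. *With hard labels, $\mathbb E_{Q^*}\mathcal L\to0$ and $\mathrm{Err}_\rho\to0$. The student uses $\mathrm{KL}(Q^*\|\pi)=(2p+o(1))n\epsilon^2$ nats, the minimum for vanishing loss over all architectures and algorithms.*
2. *With the perfect teacher $\nu=\frac{1-p}2(\delta_1+\delta_{3/4})+p\,\delta_{1/4}$, we have $\mathbb E_{Q^*}\mathcal L\le\lambda+o(1)$ and $\mathrm{Err}_\rho\to1$.*

The harmful teacher here has higher entropy on the unlearnable set than hard labels have. The entropy criterion, which is exact in Theorem 4.7, can therefore rank teachers in the wrong order.

## 6. Conclusion

In this model, the student follows the cheapest way to store the teacher's outputs robustly. With plentiful data, variation on learnable samples can make that way unsafe, even for a teacher that never errs.

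The results concern binary classification, isotropic Gaussian noise, $\ell_2$ attacks and equilibrium. We do not bound mixing times or report experiments. We leave open the regime $N\asymp d$, the endpoint $\rho=1$ for safe teachers, and the clean error in Theorem 4.5(2). The theorem also does not decide ties $V_{\rm safe}=V_{\rm unsafe}$.

## A. Proof Preliminaries

This appendix applies to any family and prior allowed in Theorem 4.6. "With high probability" means with probability $1-o(1)$.

### A.1 Two Gaussian Inequalities

For a Borel set $A$ with $\gamma(A)>0$, put $Z_A(v)=\int_Ae^{\langle v,\xi\rangle}d\gamma$ and
$$K_0(A)=-\log\gamma(A),\qquad K_1(A)=\max_{v\in\mathbb R^d}\Big\{-\log Z_A(v)-\tfrac12\|v\|^2\Big\}.$$
The maximized function is smooth and strongly concave, so it has a unique maximizer $v_A$. Taking $v=0$ shows $K_1\ge K_0\ge0$. For null sets, both costs are $\infty$.

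**Lemma A.1 (Separated Sets).** *If $A$ and $B$ are at distance at least $D$, then*
$$\sqrt{2K_0(A)}+\sqrt{2K_0(B)}\ge D,\qquad K_1(A)+K_1(B)\ge D^2/2.$$

*Proof.* Assume that $D>0$ and both sets have positive measure. Write $\gamma(A)=\Phi(a)$, where $\Phi$ is the normal distribution function. Gaussian isoperimetry (Borell, 1975) gives $\gamma(B)\le\Phi(-a-D)$. Since $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$, the first sum is at least $(-a)_++(a+D)_+\ge D$.

For the second bound we use Theorem 2 of Lehec (2009): if Borel functions $f,g\ge0$ on $\mathbb R^d$ satisfy $f(x)g(y)\le e^{-\langle x,y\rangle}$ for all $x,y$, and $f$ has barycenter zero, then $\int f\int g\le(2\pi)^d$.

Let $v=v_A$, $X=x-v$ and $Y=y+v$. Define
$$f(x)=1_A(X)\,e^{\langle v,X\rangle-\|X\|^2/2},\qquad g(y)=1_B(Y)\,e^{-\langle v,Y\rangle-\|Y\|^2/2}.$$
Optimality of $v$ says $\nabla\log Z_A(v)=-v$, so $f$ has barycenter zero. When $X\in A$ and $Y\in B$, expanding gives
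$$\log\big(f(x)g(y)\big)=-\langle x,y\rangle-\|v\|^2-\tfrac12\|X-Y\|^2.$$
Lehec's inequality therefore yields $Z_A(v)Z_B(-v)\le e^{-\|v\|^2-D^2/2}$. Using $-v$ in the definition of $K_1(B)$ completes the proof. ∎

### A.2 The Cells of a Student

Fix an even integer $k$. A *grid interval* is a nonempty closed subinterval of $[0,1]$ with endpoints in $k^{-1}\mathbb Z$. Let $M$ be their number.

Given $\theta,c,\xi$, take the smallest grid interval containing the range of $\sigma(cF_\theta)$ on the $\epsilon$-ball around $(\alpha c,\xi)$. The *cell* $A_{c,J}=A_{c,J}(\theta)$ is the set of $\xi$ for which this interval is $J$. For each $c$, the cells partition $\mathbb R^d$. Put
$$a_{c,J}=\sqrt{2K_0(A_{c,J})}/\epsilon.$$

**Lemma A.2 (Cell Constraints).** *Fix $\tau\in(0,1)$ and $\rho\ge0$. The following hold uniformly in $\theta$.*

1. *If $J\cap J'=\emptyset$, then $A_{c,J}$ and $A_{c,J'}$ are at distance at least $2\epsilon$.*
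2. *If $\mathrm{Err}_\rho\le1-\tau$, then for some $c$, every $J\subseteq[0,\frac12]$ has $a_{c,J}\ge1+\rho-o(1)$.*
3. *If $\rho<1$ and $\mathrm{Err}_\rho\ge\tau$, then for some $c$, every $J\subseteq(\frac12,1]$ has $a_{c,J}\ge1-\rho-o(1)$.*

*Proof.* Balls with disjoint output ranges are disjoint, which gives (1).

Let $G_c$ be the set of $\xi$ for which $cF_\theta>0$ throughout the $\rho\epsilon$-ball. In (2), some $c$ has $\gamma(G_c)\ge\tau$. The $\epsilon$-balls at points of $A_{c,J}$ are disjoint from the $\rho\epsilon$-balls at points of $G_c$. So these two sets are at least $(1+\rho)\epsilon$ apart.

In (3), some $c$ has $\gamma(\mathbb R^d\setminus G_c)\ge\tau$. No $\rho\epsilon$-ball at a point outside $G_c$ is contained in an $\epsilon$-ball at a point of $A_{c,J}$. So these two sets are at least $(1-\rho)\epsilon$ apart.

In both cases, apply the first inequality of Lemma A.1 and use $\sqrt{2\log(1/\tau)}/\epsilon\to0$. ∎

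### A.3 The Information Bound

Fix a truncation level $T>0$ and let $\bar\ell=\min\{\ell,T\}$. Write $J_i$ and $A_i$ for the interval and cell of sample $i$. For $j\in\{0,1\}$, define
$$S_j(\theta)=\frac1n\sum_{i=1}^n\Big[\max_{q\in J_i}\bar\ell(t_i,q)+\frac{\lambda K_j(A_i)}{\epsilon^2}\Big].$$

**Lemma A.3 (Information Bound).** *For every $\eta>0$ there is an even $k$ such that, with high probability, all $Q$ satisfy $\mathcal F(Q)\ge\mathbb E_QS_0-\eta$. In the data-rich regime, the same holds for $S_1$.*

*Proof.* **Step 1: Discretization.** For each $t$, the function $\bar\ell(t,\cdot)$ is continuous on $[0,1]$. Let $\omega_k(t)\le T$ be its modulus of continuity at scale $1/k$. By dominated convergence, we can choose $k$ with $\mathbb E\omega_k<\eta/2$.

Every point of $J_i$ is within $1/k$ of the true output range. Hence, with high probability, for all $\theta$,
$$\mathcal L(\theta)\ge\frac1n\sum_i\max_{J_i}\bar\ell(t_i,\cdot)-\frac\eta2.$$

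**Step 2: An exponential moment.** Let
$$\Lambda(\theta)=\sum_i\big[\langle v_{A_i},\xi_i\rangle-\log Z_{A_i}(v_{A_i})\big].$$
The vectors $v_{A_{c,J}}$ are measurable in $\theta$, being unique maximizers of functions continuous in $v$ and measurable in $\theta$. By Fubini, almost surely only a $\pi$-null set of parameters puts a sample in a null cell. We discard that set, since we may assume $Q\ll\pi$.

For fixed $\theta$ and $c_i$, each non-null cell contributes exactly $1$ to the expectation of the $i$th factor of $e^\Lambda$. Thus $\mathbb Ee^{\Lambda(\theta)}\le M^n$. By Markov's inequality, $\int e^\Lambda d\pi\le nM^n$ with high probability. The Gibbs variational inequality then gives, for all $Q$,
$$\mathbb E_Q\Lambda\le\mathrm{KL}(Q\|\pi)+\log(nM^n)=\mathrm{KL}(Q\|\pi)+o(N).$$
The same argument with every $v_A$ replaced by zero proves the claim for $S_0$.

**Step 3: Cell means.** Let $\Xi$ be the matrix with rows $\xi_i$. Its operator norm is at most $2(\sqrt n+\sqrt d)$ with high probability (Davidson and Szarek, 2001). For a cell $A=A_{c,J}$ with $n_A$ assigned samples, the sum over those samples satisfies
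$$\sum\langle v_A,\xi_i\rangle\ge-\sqrt{n_A}\,\|v_A\|\,\|\Xi\|\ge-\tfrac12n_A\|v_A\|^2-\tfrac12\|\Xi\|^2.$$
There are at most $2M$ cells, so $\Lambda\ge\sum_iK_1(A_i)-M\|\Xi\|^2$. In the data-rich regime $M\|\Xi\|^2=o(N)$, which proves the claim for $S_1$. ∎

## B. Constructing Students

In this appendix the student is the ReLU network of Definition 4.2. Fix $\eta\in(0,1/4]$, and let $\mathrm{clip}(z)=z_+-(z-1)_+$. A *training ball* is the $\epsilon$-ball around a training input.

Obtain $r(q)$ by rounding $(1-\eta)q+\eta/2$ to the nearest multiple of $\eta/2$, with ties rounded down. The map $r$ is nondecreasing and has finite range in $(0,1)$. It satisfies $r(q)\ge(1-\eta)q$ and $1-r(q)\ge(1-\eta)(1-q)$. Hence
$$\ell(t,r(q))\le\ell(t,q)+2\eta.\tag{2}$$

For a first-layer unit with noise weights $W_j\in\mathbb R^d$, write $z_j(\xi)=\langle W_j,\xi\rangle/\epsilon$.

### B.1 From Features to Networks

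**Lemma B.1 (Realization).** *Fix constants $G$ and $C$. Consider*
$$R(\xi)=\sum_{g=0}^G\kappa_g\,\mathrm{clip}\Big(\mu_g+\sum_j\mu_{gj}u_j(\xi)\Big),\qquad u_j=(z_j-b_j)_+,$$
*with at most $n$ units $j$, and data-dependent coefficients $\kappa_g,\mu_g,\mu_{gj},b_j$ of absolute value at most $C$. Suppose that, with high probability, there is a set of weights $(W_j)$ of prior probability at least $e^{-BN}$ on which:*

- *every $\|W_j\|\le2$;*
- *$\sum_ju_j\le C$ on every training ball;*
- *using the logit $c_iR$ on the $i$th training ball gives AD loss at most $L$.*

*Then $\mathcal F(Q^*)\le L+\lambda B+o(1)$ with high probability.*

*Proof.* **Step 1: Gates.** For each $c$, add a first-layer unit with signal weight $-8c\epsilon/\alpha$ and zero bias. Require its noise weights to satisfy $\|W\|\le2$ and $\max_i|\langle W,\xi_i\rangle|\le\epsilon$. By (C1), this has prior probability at least $1/2$, with high probability over the data.

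On a training ball, the signal term has magnitude at least $4\epsilon$, and the noise term has magnitude at most $3\epsilon$. Let $o_c$ be the unit's output divided by $\epsilon$. Then $o_c=0$ on the balls of cluster $c$, and $o_c\ge1$ on the others. The network
$$F=\sum_{c=\pm1}c\sum_g\kappa_g\,\mathrm{clip}\Big(\mu_g+\sum_j\mu_{gj}u_j-(C+C^2)o_c\Big)$$
therefore equals $c_iR$ on the $i$th ball. It uses at most $n+2$ units in the first layer and $4(G+1)$ in the second.

**Step 2: Prior mass.** Require the noise weights of the unused first-layer units to have norm at most $2$. This has probability at least $2^{-m_1}$.

There remain $O(m_1m_2)$ parameters: the signal weights, the biases and the deeper weights. Restrict each to within $(nd)^{-C'}$ of its value in $F$, where unused parameters have value zero.

The two gate signal weights have prior density at least $\exp(-O(d\epsilon^2/\alpha^2))$ on these windows. This is $e^{-o(N)}$ by (C2). All other densities are at least inverse-polynomial in $nd$. By (C3), the restrictions together have probability $e^{-o(N)}$.

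The widths, parameters and activations on training balls are polynomially bounded in $nd$. For a large constant $C'$, the logit thus changes by $o(1)$ uniformly on these balls. Since $z\mapsto\ell(t,\sigma(z))$ is $1$-Lipschitz, we have $\mathcal L\le L+o(1)$ on a set of prior mass $e^{-BN-o(N)}$. Apply (1). ∎

To *plant* a unit vector $e$ at height $\psi$ in $W\sim\mathcal N(0,I_d/d)$ means to require $\sqrt d\,\langle W,e\rangle\in[\psi,\psi+1]$. As $\psi\to\infty$, this has probability $e^{-(1+o(1))\psi^2/2}$. The component of $W$ orthogonal to $e$ keeps its Gaussian law.

### B.2 The Three Options

**Lemma B.2.** *For every $I=[a,b]\subseteq[0,1]$, we have $\mathcal F(Q^*)\le V(I)+o(1)$ with high probability.*

*Proof.* Let $h_i\in\{0,1,2\}$ be an option attaining $\varphi(t_i,I)$.

**Step 1: Planting.** With high probability, $\|\xi_i\|=(1+o(1))\sqrt d$ and $|\langle\xi_i,\xi_j\rangle|=O(\sqrt{d\log n})$, uniformly over $i\ne j$.

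For each $i$ with $h_i\ge1$, in turn, plant $\xi_i/\|\xi_i\|$ in $W_i$ at height $s_i\epsilon$, where $s_i=\sqrt{2h_i}+3\eta$. Given the planting and the earlier weights, with probability at least $1/2$,
$$\|W_i\|=1+o(1),\qquad z_i(\xi_i)=s_i+o(1),\qquad \max_{j\ne i}|z_i(\xi_j)|=o(1),\qquad \max_{j<i,\ h_j\ge1}|\langle W_i,W_j\rangle|=o(1).$$
The error terms are deterministic and uniform in $i$. Indeed, the planted component has norm $O(\epsilon/\sqrt d)$ and contributes $O(\sqrt{(\log n)/d})$ to $z_i(\xi_j)$. By Gaussian tail bounds, the orthogonal component contributes $O(\sqrt{\log n}/\epsilon)$ to $z_i(\xi_j)$ and $O(\sqrt{(\log n)/d})$ to $\langle W_i,W_j\rangle$. All of these vanish by (C1).

Since $s_i^2/2\le h_i+8\eta$, these events together have prior probability at least $e^{-BN}$, with
$$B=\frac1n\sum_ih_i+8\eta+o(1).$$

**Step 2: Behavior on a whole ball.** Use the threshold $b_i=\beta:=1/(2\sqrt2)$ if $h_i=1$, and $b_i=1+\eta$ if $h_i=2$. Fix $\xi=\xi_l+\epsilon\delta$ with $\|\delta\|\le1$. Then $z_j(\xi)=z_j(\xi_l)+\langle W_j,\delta\rangle$. For large $n$,
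$$u_j=0\ \text{ if }h_j=2,\ j\ne l;\qquad u_l\ge\eta\ \text{ if }h_l=2.\tag{3}$$

Let $\mathcal A=\{j\ne l:h_j=1,\ u_j>0\}$. If $\mathcal A$ contained nine indices, summing over them would give
$$9\beta-o(1)\le\Big\|\sum W_j\Big\|=3+o(1).$$
This is false, because $9\beta>3$. So $|\mathcal A|\le8$, $\sum_{\mathcal A}u_j\le8$ and $\sum_ju_j\le12$.

If $h_l=1$, then
$$\begin{aligned}u_l-\sum_{\mathcal A}u_j&\ge s_l+(|\mathcal A|-1)\beta-\Big\|W_l-\sum_{\mathcal A}W_j\Big\|-o(1)\\&=\sqrt2+(|\mathcal A|-1)\beta-\sqrt{|\mathcal A|+1}+3\eta-o(1)\ \ge\ \eta.\end{aligned}\tag{4}$$
The last step uses the tangent bound $\sqrt x\le\sqrt2+\beta(x-2)$.

**Step 3: Readout.** Let $q_0<\dots<q_G$ be the range of $r$. Put $\zeta_g=\sigma^{-1}(q_g)$ and $\zeta_{-1}=0$.

The *target* of sample $i$ is $r(t_i)$ if $h_i=2$. If $h_i=1$, it is $r(t_i')$, where $t_i'$ is the point of $I$ nearest to $t_i$. Let $\chi_{ig}=1$ if the target is at least $q_g$, and $\chi_{ig}=-1$ otherwise. Define
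$$D_g=\frac9\eta\sum_{h_i=2}\chi_{ig}u_i+\begin{cases}1,&q_g\le r(a),\\ \sum_{h_i=1}\chi_{ig}u_i,&r(a)<q_g\le r(b),\\-1,&q_g>r(b),\end{cases}$$
and let $R=\sum_g(\zeta_g-\zeta_{g-1})\,\mathrm{clip}(D_g/\eta)$. Consider the $l$th training ball.

- If $h_l=2$, then (3) and $\sum_{\mathcal A}u_j\le8$ give $\chi_{lg}D_g\ge1$ for all $g$. So $\sigma(R)$ equals the target.
- If $h_l=1$, the target lies in $[r(a),r(b)]$, and (3) and (4) give $\chi_{lg}D_g\ge\eta$ for all $g$. Again $\sigma(R)$ equals the target.
- If $h_l=0$, the first sum in $D_g$ vanishes. So $\sigma(R)\in[r(a),r(b)]$.

By (2) and convexity of $\ell(t,\cdot)$, the loss of sample $l$ is at most $\varphi(t_l,I)-\lambda h_l+2\eta$ in each case. Lemma B.1 and the law of large numbers give $\mathcal F(Q^*)\le V(I)+(2+8\lambda)\eta+o(1)$. Let $\eta\downarrow0$. ∎

### B.3 One Shared Neuron

**Lemma B.3.** *In the setting of Theorem 4.7, $\mathcal F(Q^*)\le\min\{\Delta,2\lambda p(1-p)\}+o(1)$ with high probability.*

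*Proof.* Since $\mathbb E\ell(t,\bar t)=\Delta$, the first bound is Lemma B.2 with $I=\{\bar t\}$.

For the second, let $\beta_i=p$ on learnable samples and $\beta_i=-(1-p)$ on unlearnable ones. Then $\|\beta\|^2=(1+o(1))np(1-p)$. Put $v=\sum_i\beta_i\xi_i/\|\beta\|$ and $e=v/\|v\|$.

Given $\beta$, the vector $v$ is standard Gaussian and independent of each $\xi_i-\beta_iv/\|\beta\|$. Hence, with high probability and uniformly in $i$,
$$\langle e,\xi_i\rangle=\beta_i\|v\|/\|\beta\|+O(\sqrt{\log n}).$$

Plant $e$ in a single unit at height $(2+3\eta)\epsilon\|\beta\|$, which is $o(\sqrt d)$. Since $n\log n=o(d)$, with conditional probability at least $1/2$ we have $\|W\|=1+o(1)$ and $z(\xi_i)=(2+3\eta)\beta_i+o(1)$ for all $i$. Then
$$u=\big(z-(2+3\eta)p+1+2\eta\big)_+$$
is bounded on training balls. It is at least $\eta$ on learnable balls and zero on unlearnable balls.

An affine function of $\mathrm{clip}(u/\eta)$ now gives the outputs $r(t_L)$ and $r(t_U)$. Apply Lemma B.1 with $L=2\eta$ and $B=\frac12(2+3\eta)^2p(1-p)+o(1)$, and let $\eta\downarrow0$. ∎

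## C. The Dichotomy with Plentiful Data

*Proof of Theorems 4.5 and 4.6.* Lemma B.2 gives $\mathcal F(Q^*)\le V^*+o(1)$, so it suffices to prove Theorem 4.6. Take $T=2\lambda$. Replacing $\ell$ by $\bar\ell$ then leaves $\varphi$ unchanged. Fix $\eta>0$ and take $k$ from Lemma A.3.

**Step 1: Rounding.** Fix $\theta$ and $c$, and put $w_J=\min\{K_1(A_{c,J})/\epsilon^2,\,2\}$. By Lemmas A.1 and A.2(1),
$$J\cap J'=\emptyset\quad\Longrightarrow\quad w_J+w_{J'}\ge2.\tag{5}$$
For $u\in(0,1)$, let $h_u(J)$ be $0$ if $w_J<u$, be $2$ if $w_J>2-u$, and be $1$ otherwise. Then $\int_0^1h_u(J)\,du=w_J$.

**Step 2: Extracting an interval.** Let $I_{c,u}$ be the intersection of $[0,1]$ with all $J$ having $h_u(J)=0$. By (5), any two such intervals meet. Each of them also meets every interval with $h_u=1$.

Finitely many pairwise intersecting intervals have a common point. So $I_{c,u}$ is nonempty and meets every $J$ with $h_u(J)=1$. Using option $h_u(J)$, we obtain, for all $t$ and $J$,
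$$\varphi(t,I_{c,u})\le\max_{q\in J}\bar\ell(t,q)+\lambda h_u(J).\tag{6}$$

Integrate (6) over $u$ and average over the samples. The law of large numbers holds in each cluster, simultaneously for the finitely many grid intervals. Hence, with high probability and uniformly in $\theta$,
$$S_1(\theta)\ge\frac12\sum_c\int_0^1V(I_{c,u})\,du-o(1)\ge V^*-o(1).\tag{7}$$
Since $\eta$ is arbitrary, Lemma A.3 gives $\mathcal F(Q)\ge V^*-o(1)$.

**Step 3: Students with test errors.** Suppose $\rho<1$ and $\mathrm{Err}_\rho(\theta)\ge\tau$. Put $s=(1-\rho)^2/4$. By Lemma A.2(3) and $K_1\ge K_0$, for large $n$ there is a cluster $c$ in which every $J\subseteq(\frac12,1]$ has $w_J\ge s$.

For $u<s$, every interval with $h_u=0$ therefore has left endpoint at most $1/2$. The same holds for their intersection $I_{c,u}$. By (7),
$$S_1(\theta)\ge V^*+\tfrac s2(V_{\rm unsafe}-V^*)-o(1).\tag{8}$$

**Step 4: Students with robust test points.** Suppose $\rho>\sqrt2-1$ and $\mathrm{Err}_\rho(\theta)\le1-\tau$. Choose $s\in(0,1)$ with $1+s<(1+\rho)^2/2$. By Lemma A.2(2), for large $n$ there is a cluster $c$ in which every $J\subseteq[0,\frac12]$ has $w_J\ge1+s$.

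For $u>1-s$, all these intervals have $h_u=2$. So every interval with $h_u\le1$ meets $[\frac12,1]$. We can then include $[\frac12,1]$ in the intersection defining $I_{c,u}$, and the argument for (6) is unchanged. This gives
$$S_1(\theta)\ge V^*+\tfrac s2(V_{\rm safe}-V^*)-o(1).\tag{9}$$

**Step 5: The zero–one law.** For a safe teacher, let $E$ be the set of parameters in Step 3. For a harmful teacher, let $E$ be the set in Step 4. Lemma A.3 and (7)–(9) give
$$\mathcal F(Q)\ge V^*+\tfrac s2\,|V_{\rm safe}-V_{\rm unsafe}|\,Q(E)-\eta-o(1).$$
Neither $s$ nor $E$ depends on $\eta$. If $\mathcal F(Q)\to V^*$, it follows that $Q(E)\to0$. This holds for every $\tau\in(0,1)$, which proves both conclusions. ∎

## D. The Dichotomy with Scarce Data

We first record a comparison of temperatures. Write $\mathcal F_\lambda$ to show the dependence on $\lambda$.

**Lemma D.1.** *Suppose $\mathcal F_\lambda(Q)\to b\lambda$, and $\mathcal F_{\lambda'}(Q)\ge b\lambda'-o(1)$ for some $\lambda'>\lambda$. Then $\mathbb E_Q\mathcal L\to0$ and $\mathrm{KL}(Q\|\pi)/N\to b$.*

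*Proof.* We have $0\le(\lambda'-\lambda)\mathbb E_Q\mathcal L=\lambda'\mathcal F_\lambda(Q)-\lambda\mathcal F_{\lambda'}(Q)\le o(1)$. The second claim follows from the first. ∎

*Proof of Theorem 4.7.* Choose the truncation level so that $pT>\Delta$. Put $P^*=\min\{\Delta,2\lambda p(1-p)\}$.

**Step 1: A problem for two samples.** Consider tuples $(J,a,J',a')$, where $J,J'\subseteq[0,1]$ are nonempty closed intervals and $a,a'\in[0,\infty]$. Call a tuple *feasible* if $J\cap J'\ne\emptyset$ or $a+a'\ge2$. The feasible set is compact, and
$$P=(1-p)\Big[\max_J\bar\ell(t_L,\cdot)+\frac{\lambda a^2}2\Big]+p\Big[\max_{J'}\bar\ell(t_U,\cdot)+\frac{\lambda a'^2}2\Big]$$
is lower semicontinuous on it.

If the intervals meet, evaluate both losses at a common point $q$ and use
$$(1-p)\ell(t_L,q)+p\ell(t_U,q)=\Delta+\ell(\bar t,q).$$
The minimum of $P$ in this case is $\Delta$. Every minimizer has $a=0$ and $\min J=\bar t>1/2$.

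If $a+a'\ge2$, the minimum is $2\lambda p(1-p)$. It is attained only at
$$J=\{t_L\},\qquad J'=\{t_U\},\qquad a=2p,\qquad a'=2(1-p).\tag{10}$$

Thus $\min P=P^*$. On any closed set of feasible tuples containing no minimizer, $P\ge P^*+\kappa$ for some $\kappa>0$.

**Step 2: Reduction to two samples.** Fix $\eta>0$ and take $k$ from Lemma A.3. In each cluster, choose the learnable sample and the unlearnable sample with the smallest summands in $S_0$. By Lemmas A.1 and A.2(1), their intervals and numbers $a_{c,J}$ form a feasible tuple. Let $P_c$ be its value.

The sample proportions converge and all summands are nonnegative. So, uniformly in $\theta$,
$$S_0\ge(1-o(1))\,(P_++P_-)/2.$$
Lemma A.3 gives $\mathcal F(Q)\ge P^*-o(1)$ for all $Q$. With Lemma B.3, this shows $\mathcal F(Q^*)\to P^*$.

**Step 3: Test error.** Suppose $\mathrm{Err}_\rho\ge\tau$ and $\rho<\rho'<1$. By Lemma A.2(3), for large $n$ one cluster's tuple lies in the closed set
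$$\{\min J\le\tfrac12\}\cup\{a\ge1-\rho'\}.$$
In case 1 of the theorem, this set contains no minimizer. In case 2, by (10), it contains none if $\rho'<1-2p$.

Suppose instead that $\mathrm{Err}_\rho\le1-\tau$ and $\rho'<\rho$. By Lemma A.2(2), for large $n$ one cluster's tuple lies in the closed set
$$\{\max J'\ge\tfrac12\}\cup\{a'\ge1+\rho'\}.$$
In case 2, this set contains no minimizer if $\rho'>1-2p$.

For each radius in the theorem, we can thus choose $\rho'$ so that $S_0\ge P^*+\kappa/2-o(1)$ on the set $E$ of parameters to be excluded. Here $\kappa$ does not depend on $\eta$. As in Step 5 of Appendix C, $Q^*(E)\to0$.

Finally, in case 2, apply Lemma D.1 with $b=2p(1-p)$ and $\lambda'$ slightly larger than $\lambda$. This gives $\mathbb E_{Q^*}\mathcal L\to0$. ∎

## E. Proofs for Teacher Selection

*Proof of Corollary 5.1.* **Part 1.** Let $s=\nu(\{1\})>1/2$, and let $I=[a,b]$ minimize $V$. It suffices to show $a>1/2$. Consider an option attaining $\varphi(1,I)$.

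Option 2 is impossible, since it would give $V(I)\ge2\lambda s>2\lambda(1-s)\ge V(\{1\})$.

Option 1 is also impossible. Replacing $I$ by $\{b\}$ would lower $\varphi(1,\cdot)$ by at least $\lambda$. It would raise every other $\varphi(t,\cdot)$ by at most $\lambda$, because option 2 can replace option 1. Since $s>1/2$, this would lower $V$.

Hence $\varphi(1,I)=-\log a$, and in particular $a>0$. Suppose $a\le1/2$, and replace $I$ by its image under $q\mapsto\max\{q,s\}$. This lowers $\varphi(1,\cdot)$ by at least $\log(s/a)$. It raises every $\ell(t,q)$, and hence every $\varphi(t,\cdot)$, by at most $\log\frac{1-a}{1-s}$. The change in $V$ is at most
$$s\log\frac as+(1-s)\log\frac{1-a}{1-s}=-\ell(s,a)<0,$$
where the second term is absent if $s=1$. This contradicts minimality.

**Part 2.** Let $I$ have left endpoint $a\le1/2$, and let $a'\le1/2$ be the point of $U$ nearest to $a$. For $t\in U$,
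$$\varphi(t,I)\ge\min\{\ell(t,a),\lambda\}\ge\ell(t,a').$$
Therefore $V(I)\ge\mathbb E\ell(t,a')>\mathbb E\ell(t,\mathbb Et)\ge V(\{\mathbb Et\})\ge V_{\rm safe}$.

**Part 3.** We always have $V_{\rm unsafe}\le V([0,1])\le\lambda$. Suppose that $V_{\rm safe}\le\lambda_j$ along a sequence $\lambda_j\to0$. Pass to a subsequence on which the minimizing intervals $I_j$ converge to some $I\subseteq[\frac12,1]$.

If $t\notin I$, then $\varphi(t,I_j)=2\lambda_j$ eventually. If $t\in I$ and $I\ne\{t\}$, then $\varphi(t,I_j)\ge\lambda_j$ eventually. By Fatou's lemma, $\liminf V(I_j)/\lambda_j$ is at least $1+p$ if $I$ has positive length, and at least $2(1-\nu(\{q\}))$ if $I=\{q\}$. Both bounds exceed $1$, a contradiction. ∎

*Proof of Corollary 5.2.* **Part 1.** Hard labels are safe by Corollary 5.1(1). If $I\subseteq[\frac12,1]$ and $2\lambda<\log2$, then $\varphi(0,I)=2\lambda$. Thus $V^*=2\lambda p$ throughout this range of $\lambda$, attained at $I=\{1\}$.

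Theorems 4.5 and 4.6 and Lemma D.1 give the stated limits. By Theorem 4.6, any algorithm with vanishing loss has $\mathrm{KL}(Q\|\pi)\ge(2p-o(1))N$.

**Part 2.** Let $I\subseteq[\frac12,1]$. Since $\ell(\frac14,\frac12)>0.13>2\lambda$, we have $\varphi(\frac14,I)=2\lambda$.

We claim that $\varphi(1,I)+\varphi(\frac34,I)\ge2\lambda$. This is immediate if the two attaining options sum to at least $2$. Otherwise one of them is $0$ and the other is at most $1$. Then, for some $q\in I$, the sum is at least
$$\ell(1,q)+\ell(\tfrac34,q)\ge2H(\tfrac78)-H(\tfrac34)>0.19>2\lambda.$$
Consequently,
$$V_{\rm safe}\ge(1-p)\lambda+2p\lambda>\lambda\ge V_{\rm unsafe}.$$
Theorem 4.5 gives $\mathrm{Err}_\rho\to1$, and $\mathbb E_{Q^*}\mathcal L\le\mathcal F(Q^*)\le\lambda+o(1)$. ∎
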